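\documentclass[a4paper,11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\T}{\mathcal T}
\newcommand{\Sf}{\mathcal S}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Go}{\mathcal G_{\mathrm{obs}}}

\title{One-Step Posterior Transport in Function Spaces:\\ A Sharp Growth Condition for Resolution-Robust Regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast the data misfit of a Bayesian inverse problem may grow before the exact one-step (Mean-Flow) transport from a Gaussian source to the posterior loses its regularity in the function-space limit. Cheng, Wang and Wang obtained a resolution-independent Lipschitz estimate for log-likelihoods with globally bounded first and second derivatives. We assume only that the misfit is nonnegative, Lipschitz on bounded sets, and at most $\psi(r)$ on the ball of radius $r$. If $\int^\infty(r/\psi(r))^{1/3}dr=\infty$, the transport is a bijection of the function space and is bi-Lipschitz in the Cameron--Martin geometry on every bounded set, uniformly in the resolution. If the integral converges, every infinite-dimensional Gaussian prior admits such a misfit whose transport blows up at a point. The critical growth is thus $r^4\log^3r$, although growth $e^{cr^2}$ is harmless at any fixed resolution. We apply the results to Navier--Stokes, reaction--diffusion, advection and Darcy problems.
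\end{abstract}

\section{Introduction}
In Bayesian inversion for PDEs the unknown is a function, and a useful sampler must keep working as the grid is refined \cite{stuart}. Flow matching \cite{lipman,liu} produces samples by integrating an ODE from a Gaussian source, and Mean Flows \cite{geng} learn the solution map of that ODE directly. Cheng, Wang and Wang \cite{cww} turned this idea into a one-step posterior sampler with a prior-aligned source. The object that their neural operator has to approximate is a transport map, so its regularity under refinement is a basic question.

The main theorem of \cite{cww}, their Theorem~5, addresses this question under the Gaussian-tail assumption of \cite{wangwang,meng}. The posterior is proportional to $e^R\mathcal N(0,A)$, the source covariance $C$ is comparable to $A$, and
\begin{equation}\label{eq:gt}
M_1=\|C^{1/2}\nabla R\|_\infty<\infty,\qquad M_2=\|C\nabla^2R\|_\infty<\infty .
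\end{equation}
The conclusion is a Lipschitz bound of order $1+M_1^2+M_2$ for the time average of the velocity at a fixed point.

For an isotropic source, the solution map of the ODE is the heat-flow map of Kim and Milman \cite{km}. Dimension-free Lipschitz bounds for it were proved in \cite{ms,neeman,fms}. For an $M$-Lipschitz $R$, Brigati and Pedrotti \cite{bp} obtained the constant $\exp(M^2/2+2M)$. St\'ephanovitch \cite{steph} treated globally log-H\"older perturbations of strongly log-concave measures, and Gw\'o\'zd\'z \cite{gw} treated log-Lipschitz perturbations for the Brenier map. Meng and Wang \cite{meng} allow commuting anisotropic covariances under \eqref{eq:gt}. In Hilbert space, \cite{zs,shikhman} show that the flow has the right marginals once its regularity is assumed, and \cite{yu} bounds the drift of a related bridge under strong convexity or bounded support. All these Lipschitz estimates rest on global control of the target. Well-posedness theory for PDE inverse problems usually supplies only estimates on bounded sets \cite{stuart}.

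\medskip
Three issues therefore remain: the sampler averages the velocity along trajectories and not at a fixed point, the bounds \eqref{eq:gt} fail for standard forward models, and it is not known what should replace them.

First, we construct the actual one-step transport on the function space for every nonnegative misfit that is Lipschitz on bounded sets. It is bi-Lipschitz on the preimage of each ball, with an explicit constant that depends only on local information (Theorem~\ref{thm:ball}). No second derivative and no commutation of $A$ and $C$ are needed. Under \eqref{eq:gt} the estimate is global and does not involve $M_2$.

Second, and this is our main result, we show that the transport is defined everywhere and is bi-Lipschitz on every bounded set, uniformly in the resolution, whenever the growth $\psi$ of the misfit satisfies
\begin{equation}\label{eq:test}
\int_1^\infty\Big(\frac{r}{\psi(r)}\Big)^{1/3}dr=\infty
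\end{equation}
(Theorem~\ref{thm:main}). With Gaussian noise this covers every forward map that is Lipschitz on bounded sets and grows at most like $r^2\log^{3/2}r$. The restriction to bounded sets is unavoidable, even for Lipschitz forward maps in dimension one.

Third, we prove that \eqref{eq:test} is necessary, for every nondecreasing $\psi$ and every infinite-dimensional prior (Theorem~\ref{thm:nec}). In the counterexample each Galerkin transport is a homeomorphism, and yet the Lipschitz constants on a fixed segment diverge under refinement. This happens with the source equal to the prior, so prior alignment alone does not ensure robustness.

Section~\ref{sec:pre} fixes the setting, and Section~\ref{sec:der} rewrites the flow in Gaussian coordinates. Section~\ref{sec:th} contains the theorems and their proofs. Section~\ref{sec:ex} treats examples, and Section~\ref{sec:con} concludes.

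\section{Preliminaries}\label{sec:pre}
We recall the one-step sampler in Section~\ref{sub:mf} and set up the function-space problem in Section~\ref{sub:bip}. The observation is fixed throughout and is dropped from the notation.

\subsection{Flow matching and Mean Flows}\label{sub:mf}
Let $X\sim\pi$ and $\Xi\sim\rho$ be independent draws from the posterior and the source. Put
\[
Z_t=(1-t)X+t\Xi,\qquad v(z,t)=\E[\Xi-X\mid Z_t=z].
\]
Write $\Sf_t(x)$ for the solution of $\dot z=v(z,t)$ with $z_0=x$. The averaged velocity and the one-step transport of \cite{geng} are
\begin{equation}\label{eq:w}
w(\Sf_t(x),s,t)=\frac1{t-s}\int_s^tv(\Sf_{t'}(x),t')\,dt',\qquad
\T(\xi)=\xi-w(\xi,0,1)=\Sf_1^{-1}(\xi).
\end{equation}
These are the objects learned in \cite{cww}. Theorem~5 there estimates $(t-s)^{-1}\int_s^tv(z,t')dt'$ with $z$ frozen, which is a different quantity. For $\pi=\mathcal N(0,A)$ and $C=4A$, the frozen average gives the map $(1-\log2)\xi$, whereas $\T(\xi)=\xi/2$. We always use \eqref{eq:w}.

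\subsection{Functional Bayesian inverse problems}\label{sub:bip}
Let $(E,\|\cdot\|)$ be a separable Banach space, of finite or infinite dimension, with closed centered balls $B_r$. Let $\gamma=\mathcal N(0,A)$ be a Gaussian measure whose Cameron--Martin space $(H,|\cdot|)$ is dense in $E$. The posterior is $\pi\propto e^R\gamma$. For additive Gaussian noise, $R=-\Phi$ with the misfit $\Phi=\|y_{\rm obs}-\Go\|_2^2/(2\sigma_\eta^2)$.

We scale the norm so that $\int\|g\|\gamma(dg)\le1/2$. Then $\|h\|\le|h|$ on $H$. For $k\in H$, let $\hat k$ be the measurable linear extension of $\langle k,\cdot\rangle$. We fix an orthonormal basis $(e_k)$ of $H$ such that the coordinates $x_k=\hat e_k(x)$ are continuous and separate the points of $E$. Two standard facts will be used \cite{bog}. The Cameron--Martin formula reads
\[
\int f\,d\gamma=\int f(g-k)\,e^{\hat k(g)-|k|^2/2}\gamma(dg).
\]
If $F$ is Borel and $|F(g+h)-F(g)|\le M|h|$ for all $g\in E$ and $h\in H$, then
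\begin{equation}\label{eq:conc}
\operatorname{Var}_\gamma F\le M^2,\qquad \E_\gamma e^{\lambda(F-\E_\gamma F)}\le e^{\lambda^2M^2/2}\quad(\lambda\in\R).
\end{equation}

As in \cite{cww}, the source $\rho=\mathcal N(0,C)$ has the same Cameron--Martin space as $\gamma$. Its norm is then $|h|_C=|J^{-1}h|$ for a positive self-adjoint isomorphism $J$ of $H$. Set $N_t=((1-t)^2I+t^2J^2)^{1/2}$, so that $N_0=I$ and $N_1=J$. We measure compatibility by a constant $\kappa\ge1$ such that
\begin{equation}\label{eq:kappa}
|N_t^{\pm1}h|\le\kappa|h|,\qquad\|N_t^{\pm1}h\|\le\kappa\|h\|\qquad(h\in H,\ 0\le t\le1).
\end{equation}
For $C=A$ this holds with $\kappa=\sqrt2$. Lemma~\ref{lem:norm} shows that it can be arranged in general. The symbol $\lesssim$ hides a constant depending only on $\kappa$.

A map $F$ is \emph{$K$-Lipschitz in the $C$-geometry} on a set if $F(z)-F(z')\in H$ and $|F(z)-F(z')|_C\le K|z-z'|_C$ for all $z,z'$ in that set with $z-z'\in H$.

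\section{One-Step Posterior Transport in Gaussian Coordinates}\label{sec:der}
This section separates the linear part of the flow from the part due to the likelihood. Define
\[
\alpha_t=(1-t)N_t^{-1},\qquad\beta_t=tJN_t^{-1},\qquad\omega_t=JN_t^{-2},\qquad\tau=\frac t{1-t}.
\]
These operators commute, and $\alpha_t^2+\beta_t^2=I$, $\dot\alpha_t=-\omega_t\beta_t$, $\dot\beta_t=\omega_t\alpha_t$. By \eqref{eq:kappa} they extend boundedly to $E$, as does $\dot N_t=(tJ^2-(1-t)I)N_t^{-1}$. The norm of $\beta_t$ is at most $\kappa^2t$ on both $H$ and $E$.

Put $Y_t=N_t^{-1}Z_t=\alpha_tX+\beta_tJ^{-1}\Xi$ and $G_t=\beta_tX-\alpha_tJ^{-1}\Xi$. Then $X=\alpha_tY_t+\beta_tG_t$ and $\dot Y_t=-\omega_tG_t$. The map $(X,J^{-1}\Xi)\mapsto(Y_t,G_t)$ is orthogonal on $H\times H$, so it preserves $\gamma\otimes\gamma$. Hence the conditional law of $G_t$ given $Y_t=y$, and its mean, are
\begin{equation}\label{eq:nu}
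\nu_{t,y}(dg)\propto e^{R(\alpha_ty+\beta_tg)}\gamma(dg),\qquad m_t(y)=\int g\,\nu_{t,y}(dg).
\end{equation}
We use the resulting everywhere defined version of the velocity,
\begin{equation}\label{eq:v}
v(z,t)=\dot N_tN_t^{-1}z-N_t\omega_t\,m_t(N_t^{-1}z).
\end{equation}
In the variable $y_t=N_t^{-1}z_t$ the flow becomes
\begin{equation}\label{eq:ode}
\dot y_t=-\omega_t\,m_t(y_t).
\end{equation}
We shall see that $m_t$ takes values in $H$, so each trajectory stays in a translate of $H$. For any initial time $t_*$, the displacement $a=|y_t-y_{t_*}|_C$ satisfies, almost everywhere,
\begin{equation}\label{eq:speed}
\Big|\frac{da}{dt}\Big|\le\kappa^2|m_t(y_t)|,\qquad\Big|\frac{da}{d\tau}\Big|\le|m_t(y_t)|.
\end{equation}
Indeed, $J^{-1}\omega_t=N_t^{-2}=\alpha_t^2\,d\tau/dt$, and $\alpha_t$ is a contraction of $H$. The constant $1$ in the second inequality will be essential.

\section{Theory: misfit growth and transport regularity}\label{sec:th}
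We first state the assumption that replaces \eqref{eq:gt} and check that it is weaker. We then estimate the field $m_t$, prove the regularity theorems, and show that the growth condition is sharp.

\begin{assumption}[Local Gaussian-tail assumption]\label{as}
We have $R=R_0-\Phi$ with Borel functions $R_0,\Phi:E\to\R$. There are $M\ge0$ and finite nondecreasing functions $\psi\ge3$ and $L\ge0$ such that, for $h\in H$ and $r\ge0$,
\begin{align*}
&|R_0(x+h)-R_0(x)|\le M|h| &&(x\in E),\\
&0\le\Phi(x)\le\psi(r),\qquad|\Phi(x+h)-\Phi(x)|\le L(r)|h| &&(x,\,x+h\in B_r).
\end{align*}
\end{assumption}

No growth condition is imposed on $L$. For statements in the norm of $E$ we add the following condition, of the type used in \cite{stuart}:
\begin{equation}\label{eq:amb}
R_0\text{ and }\Phi\text{ are }\ell(r)\text{-Lipschitz on }B_r\text{ for }\|\cdot\|,\qquad\log\ell(r)=o(r^2),
\end{equation}
where $\ell\ge1$ is nondecreasing.

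The Galerkin truncation lives on $E_N=\operatorname{span}(e_1,\dots,e_N)$, with independent standard normal coordinates under the prior and with log-likelihood $R|_{E_N}$. It satisfies the same hypotheses with the same $M,\psi,L,\ell$. Our estimates depend only on these data and on $\kappa$, so they hold uniformly in $N$ for uniformly compatible sources.

\begin{lemma}[Compatibility after a change of norm]\label{lem:norm}
For every $J$, condition \eqref{eq:kappa} holds after $E$ is replaced by the completion of $H$ in a stronger norm. This does not change the Gaussian measure space up to null sets, and it replaces $\psi(r),L(r)$ by $\psi(cr),L(cr)$. Here $c$ and $\kappa$ depend only on the norms of $J^{\pm1}$ on $H$. In particular, the Gaussian-tail assumption of \cite{cww} implies Assumption~\ref{as} with $\Phi=0$ and $M=\kappa M_1$.
\end{lemma}
\begin{proof}
Let $Q=I-J^2/\|J\|_H^2$ and $q=(1+\|Q\|_H)/2<1$. Let $E'$ be the completion of $H$ for
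\[
\|h\|'=\sum_{n\ge0}q^{-n}\|Q^nh\|.
\]
Then $\|Qh\|'\le q\|h\|'$. We can write $N_t^2=c_t(I-\theta_tQ)$ with $c_t=(1-t)^2+t^2\|J\|_H^2$ and $\theta_t\in[0,1]$. The binomial series now gives \eqref{eq:kappa} on $E'$.

Let $g_k$ be independent standard normals. The covariance of $\sum_kg_kQ^ne_k$ is dominated by $\|Q\|_H^{2n}A$. By Gaussian covariance domination, this series converges in $L^1$ with values in $E$, and each of its finite subsums has expected norm at most $\|Q\|_H^n/2$. Summing over $n$, dominated convergence shows that $\sum_kg_ke_k$ converges in $L^1$ with values in $E'$. Its expected norm is at most $c/2$, where $c=\sum_n(\|Q\|_H/q)^n$. The canonical contraction $E'\to E$ sends its law to $\gamma$. This map is injective off a null set, because the $g_k$ can be recovered from the image. Pull $R_0$ and $\Phi$ back to $E'$ and divide the norm by $c$.

For the last assertion, start from the closure of $H$ in the Hilbert space of \cite{cww} and note that $|\partial_hR|\le M_1|h|_C\le\kappa M_1|h|$.
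\end{proof}

For $t\in(0,1]$ and $y\in E$, let $\gamma_0\propto e^{R_0(\alpha_ty+\beta_tg)}\gamma(dg)$ be a probability measure, and set
\[
M_t=\kappa^2Mt,\qquad u=-\log\int e^{-\Phi(\alpha_ty+\beta_tg)}\gamma_0(dg),\qquad U=U_t(y)=M_t+\sqrt{2u}.
\]
Part (a) of the next lemma is a Gaussian form of Hamilton's gradient estimate \cite{ham}. Part (b) uses the classical lower bound for the Gaussian measure of a shifted symmetric set. It balances the cost of undoing part of a displacement against the size of the misfit at the point reached.

\begin{lemma}[Size of the field]\label{lem:size}
Under Assumption~\ref{as}, the following hold, with $\nu=\nu_{t,y}$.
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item We have $m_t(y)\in H$, $|m_t(y)|\le U$ and $\|d\nu/d\gamma\|_{L^2(\gamma)}\le e^{U^2}$. The $L^4(\nu)$ norms of $\|g\|$ and of $\hat e$, for $|e|=1$, are $\lesssim1+U$.
\item If $y=x+h$ with $x\in B_r$ and $|h|_C\le a$, then for every $b\ge0$,
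\begin{equation}\label{eq:U}
U\le3M_t+\Big(\frac{(a-b)_+^2}{\tau^2}+3\psi\big(\kappa(r+b)+1\big)\Big)^{1/2}.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
Let $F_0(g)$ be $R_0(\alpha_ty+\beta_tg)$ minus its $\gamma$-mean. It is $M_t$-Lipschitz along $H$.

(a) Since $\Phi\ge0$, we have $\nu\le e^u\gamma_0$. By \eqref{eq:conc} and $\E_\gamma e^{F_0}\ge1$, the density of $\nu$ has $L^2(\gamma)$ norm at most $e^{u+M_t^2}\le e^{U^2}$. Thus $k\mapsto\E_\nu\hat k$ is bounded on $H$, which means that $m_t(y)\in H$. Also $\nu(\cdot)\le e^{U^2}\gamma(\cdot)^{1/2}$, so the moment bounds follow from the Gaussian tails given by \eqref{eq:conc}. For $|e|=1$ and $\lambda>0$, Jensen's inequality and the Cameron--Martin formula give
\[
\lambda\langle m_t(y),e\rangle\le u+\log\E_{\gamma_0}e^{\lambda\hat e}\le u+\lambda^2/2+M_t\lambda .
\]
Optimizing in $\lambda$ gives $|m_t(y)|\le U$.

(b) Write $h=h'+h''$ with $|h'|_C\le b$ and $|h''|_C\le(a-b)_+$. Then $\alpha_ty=x'+\beta_tk$, where
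\[
x'=\alpha_t(x+h')\in B_{\kappa(r+b)},\qquad k=\tau^{-1}J^{-1}h'',\qquad|k|\le(a-b)_+/\tau .
\]
Because $\beta_t$ is a contraction of $H$, we have $\E_\gamma\|\beta_tg\|\le1/2$. So the symmetric set $B=\{g:\|\beta_tg\|\le1\}$ has $\gamma(B)\ge1/2$. Put $\bar\psi=\psi(\kappa(r+b)+1)$. Shifting by $k$ gives
\[
\int e^{F_0(g)-\Phi(\alpha_ty+\beta_tg)}\gamma(dg)\ge e^{-|k|^2/2-M_t|k|-\bar\psi}\int_Be^{F_0+\hat k}\,d\gamma .
\]
Now $\int_B\hat k\,d\gamma=0$ and $\int_BF_0\,d\gamma\ge-\frac12\E_\gamma|F_0|\ge-M_t/2$. By Jensen's inequality the last integral is at least $e^{-M_t}/2$. Dividing by $\E_\gamma e^{F_0}\le e^{M_t^2/2}$, we get
\[
2u\le(|k|+M_t)^2+2\bar\psi+2M_t+2\log2\le(|k|+M_t)^2+M_t^2+3\bar\psi ,
\]
since $\bar\psi\ge3$. The triangle inequality yields \eqref{eq:U}.
\end{proof}

As in \cite{ms,bp}, we control the derivative $D_Hm_t$ along $H$ through the covariance of the tilted measure. A cutoff makes the estimate local.

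\begin{lemma}[Derivative of the field]\label{lem:der}
Under Assumption~\ref{as}, $m_t$ is differentiable along $H$ for $t\in(0,1]$, and
\[
\|D_Hm_t(y)\|_H\lesssim\min\Big\{\frac{1+U^2}t,\ (1+U)\big(1+U^2+M+L(\|\alpha_ty\|+1)\big)\Big\}.
\]
\end{lemma}
\begin{proof}
Let $h\in H$ and $k=\tau^{-1}J^{-1}h$. If $g\sim\nu_{t,y+h}$, then by the Cameron--Martin formula $g+k$ has law proportional to $e^{\hat k}\nu$, where $\nu=\nu_{t,y}$. Differentiating this exponential tilt gives
\[
D_Hm_t(y)=\tau^{-1}(\operatorname{Cov}_\nu-I)J^{-1}.
\]
Here $\operatorname{Cov}_\nu$ is the symmetric operator on $H$ with quadratic form $e\mapsto\operatorname{Var}_\nu\hat e$. The first bound follows from Lemma~\ref{lem:size}(a).

For the second, fix $|e|=1$. Put $\phi=\hat e-\E_\nu\hat e$, $\chi(g)=(1-\|\beta_tg\|)_+$ and $F(g)=R(\alpha_ty+\beta_tg)$. On each line parallel to $e$, the function $\chi\phi e^F$ is Lipschitz with compact support. Gaussian integration by parts on these lines gives $\E_\nu[\chi\phi\hat e]=\E_\nu[\chi+\phi\,\partial_e\chi+\chi\phi\,\partial_eF]$. Hence
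\[
\operatorname{Var}_\nu\hat e-1=\E_\nu[(1-\chi)(\phi\hat e-1)]+\E_\nu[\phi(\partial_e\chi+\chi\,\partial_eF)].
\]
Since $1-\chi\le\kappa^2t\|g\|$, the first term has modulus $\lesssim t(1+U)^3$. In the second term, $|\partial_e\chi|\le\kappa^2t$, and $|\partial_eF|\le\kappa^2t\,(M+L(\|\alpha_ty\|+1))$ wherever $\chi>0$. Since $\E_\nu|\phi|\lesssim1+U$ and $\tau\ge t$, the claim follows.
\end{proof}

When $\Phi=0$, the same computation with $\chi=1$ gives $\|D_Hm_t\|_H\lesssim M(1+M)$. By \eqref{eq:v}, this recovers the estimate of \cite[Theorem~5]{cww} without $M_2$. We now turn to the transport \eqref{eq:w}.

\begin{theorem}[Regularity on the preimage of a ball]\label{thm:ball}
Let Assumption~\ref{as} hold.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For every $x\in E$, the solution $\Sf_t(x)$ exists on $[0,1]$ and is unique. Each $\Sf_t$ is injective and sends $\pi$ to the law of $Z_t$. Thus $\T$ is defined on the Borel set $\mathcal D=\Sf_1(E)$, with $\rho(\mathcal D)=1$ and $\T_\#\rho=\pi$.
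\item For $r\ge0$, put $\Psi=\psi(\kappa(r+2))$, $\bar L=L(\kappa(r+2))$ and
\[
\mathcal E_r=M^2+\Psi\big(\log^2\Psi+\log(1+\bar L)\big).
\]
The map $\Sf_t$ on $B_r$, and the maps $\Sf_t^{-1}$ and $w(\cdot,s,t)$ on $\Sf_t(B_r)$, are $e^{c\mathcal E_r}$-Lipschitz in the $C$-geometry for $0\le s<t\le1$. The constant $c$ depends only on $\kappa$.
\item If \eqref{eq:amb} holds, the same maps are Lipschitz on the same sets for $\|\cdot\|$, with constants depending only on $r,\kappa,M,\psi,\ell$. The set $\mathcal D$ is then open, and $\T:\mathcal D\to E$ is a homeomorphism.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:size} and~\ref{lem:der}, the Borel field $m_t$ is bounded and Lipschitz along $H$ on each ball of $E$, uniformly in $t$. So \eqref{eq:ode}, viewed as an integral equation in $x+H$, has unique local solutions in both time directions. They can be continued as long as the displacement stays bounded.

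\emph{Step 1: forward trajectories.} Let $y_0=x\in B_r$ and $a=|y_t-x|_C$. Put $t_0=(4\kappa^2)^{-1}(\Psi+M)^{-1/2}$. While $a\le1$, \eqref{eq:speed} and \eqref{eq:U} with $b=1$ give
\[
a\le\kappa^2t\,(3\kappa^2Mt+\sqrt{3\Psi}).
\]
The right side is less than $1$ for $t\le t_0$, so this bound holds on all of $[0,t_0]$.

On $[t_0,1/2]$ put $K=a/\tau$. The second inequality in \eqref{eq:speed} and \eqref{eq:U} with $b=0$ give
\[
\tau\frac{dK^2}{d\tau}\le2K\big(3M_t+\sqrt{K^2+3\Psi}-K\big)\le3\Psi+3\kappa^2\tau(M^2+K^2).
\]
At time $t_0$ we have $K^2\lesssim M^2t_0^2+\Psi$. On $[1/2,1]$ we have $K\le a$ and $\dot a\lesssim a+M+\sqrt\Psi$. Gr\"onwall's inequality therefore gives
\begin{equation}\label{eq:fw}
(a/\tau)^2\lesssim M^2t+\Psi\log(1/t_0)\qquad(t_0\le t\le1),
\end{equation}
and it bounds $a$ on $[0,1]$ uniformly in $x\in B_r$. This proves global existence. Picard iteration shows that $\Sf_t$ is Borel, and backward uniqueness shows that it is injective. Its image and its inverse are Borel by the Lusin--Souslin theorem.

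\emph{Step 2: proof of \textup{(ii)}.} Let $a_t^*$ be the supremum of $a$ at time $t$ over $x\in B_r$. At time $t$, the convex set $\{x+h:x\in B_r,\ |h|_C\le a_t^*\}$ contains all trajectories started in $B_r$. On this set, \eqref{eq:U} and Step~1 give
\[
1+U^2\lesssim M^2t^2+\Psi\quad(t\le t_0),\qquad1+U^2\lesssim M^2t+\Psi\log(1/t_0)\quad(t\ge t_0).
\]
For $t\le t_0$ we also have $\|\alpha_ty\|+1\le\kappa(r+2)$ there. Let $\lambda_t$ be the supremum of $\|D_Hm_t\|_H$ on this set, and let $P=\Psi+M+\bar L$. Lemma~\ref{lem:der} yields
\[
\lambda_t\lesssim\begin{cases}
\sqrt\Psi\,P,&t\le t_0/P,\\
M^2+\Psi/t,&t_0/P\le t\le t_0,\\
M^2+\Psi\log(1/t_0)/t,&t\ge t_0.
\end{cases}
\]
Since $\Psi\log^2(\Psi+M)\lesssim\Psi\log^2\Psi+M^2$, it follows that
\[
\int_0^1\lambda_t\,dt\lesssim M^2+\Psi\log P+\Psi\log^2(1/t_0)\lesssim\mathcal E_r,\qquad\log\big(1+\sup_t\lambda_t\big)\lesssim\mathcal E_r .
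\]
Two trajectories differ by an element of $H$ either at all times or at none. In the first case, if both start in $B_r$, Gr\"onwall's inequality gives $|y_s-y_s'|\le e^{c\mathcal E_r}|y_t-y_t'|$ for all $s,t\in[0,1]$. This proves the claims for $\Sf_t^{\pm1}$. By \eqref{eq:v}, the two velocities at time $t'$ differ by $\lesssim(1+\lambda_{t'})|y_{t'}-y'_{t'}|$. Averaging over $t'\in[s,t]$ proves the claim for $w$.

\emph{Step 3: marginals.} Since $\dot Y_t=-\omega_tG_t$, the laws $\mu_t$ of $Y_t$ solve the continuity equation for the field $-\omega_tm_t$, tested against smooth cylindrical functions. The density $f=d\pi/d\gamma$ lies in $L^2(\gamma)$, because $\pi=\nu_{1,y}$. Therefore
\[
\E|m_t(Y_t)|=\int\Big|\int g\,f(\alpha_ty+\beta_tg)\,\gamma(dg)\Big|\,\gamma(dy)\le\|f\|_{L^2(\gamma)} .
\]
Embed $E$ in $\R^\infty$ by its coordinates. We use the superposition principle \cite[Theorem~7.1]{at}: if a weakly continuous family $\mu_t$ of probability measures on $\R^\infty$ solves the continuity equation for a Borel field with $\mu_t\,dt$-integrable coordinates, then $\mu_t$ are the marginals of a random curve that solves the ODE in each coordinate. Almost surely this curve starts in $E$, lies in $E$ for almost every $t$, and satisfies $\int_0^1|m_t(y_t)|dt<\infty$. It thus solves \eqref{eq:ode} in $y_0+H$, and by uniqueness it equals $N_t^{-1}\Sf_t(y_0)$. This completes (i).

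\emph{Step 4: proof of \textup{(iii)}.} Let $y^\theta$, $0\le\theta\le1$, be the segment between two points $y,y'$ of a ball $B_{\bar r}$. Then
\[
|\partial_\theta R(\alpha_ty^\theta+\beta_tg)|\le2\kappa\,\ell(\kappa\bar r+\kappa^2\|g\|)\,\|y-y'\|.
\]
By \eqref{eq:conc} and \eqref{eq:amb}, the factor $\ell(\kappa\bar r+\kappa^2\|g\|)$ has $L^4(\gamma)$ norm bounded in terms of $\bar r,\kappa,\ell$. We may therefore differentiate \eqref{eq:nu} for almost every $\theta$, which gives $\partial_\theta\langle m_t(y^\theta),e\rangle=\operatorname{Cov}_\nu(\hat e,\partial_\theta R)$. By Lemma~\ref{lem:size} and H\"older's inequality, $m_t$ is Lipschitz from $B_{\bar r}$ to $H$, uniformly in $t$. Step~1 and Gr\"onwall's inequality in $E$ give the Lipschitz bounds. Finally, for a locally Lipschitz ODE in a Banach space, the set of data at $t=1$ whose solution reaches $t=0$ is open, and the solution map is continuous on it.
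\end{proof}

Theorem~\ref{thm:ball} controls $\T$ in terms of the size of its output. To control it on a bounded set of inputs, we must rule out backward trajectories that escape to infinity as $t\downarrow0$.

\begin{theorem}[Resolution-robust regularity under the integral test]\label{thm:main}
Let Assumption~\ref{as} and \eqref{eq:test} hold. Then each $\Sf_t$ is a bijection of $E$, and for every $r$ there is $r'$, depending only on $r,\kappa,M,\psi$, such that $\Sf_t^{-1}(B_r)\subset B_{r'}$ for all $t$. Consequently, $\T$ is a bijection of $E$ with $\T_\#\rho=\pi$, and the maps $\T$, $\T^{-1}$ and $w(\cdot,s,t)$ are $e^{c\mathcal E_{r'}}$-Lipschitz on $B_r$ in the $C$-geometry. If \eqref{eq:amb} holds, they are also Lipschitz on $B_r$ for $\|\cdot\|$, with constants depending only on $r,\kappa,M,\psi,\ell$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:ball} and \eqref{eq:kappa}, it suffices to bound the displacement $a=|y_t-y_{t_*}|_C$ of a backward solution of \eqref{eq:ode}, uniformly in $t_*\in(0,1]$ and $y_{t_*}\in B_r$.

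\emph{Step 1: a scalar majorant.} With $b=0$, the bound \eqref{eq:U} is linear in $a$ on each interval $[\delta,1]$. So the solution exists on $(0,t_*]$, whether or not \eqref{eq:test} holds, and $a\le a_0$ for $t\ge1/2$ with $a_0=a_0(r,\kappa,M,\psi)\ge1$. Put
\[
\mu=3\kappa^2M,\quad p(b)=3\psi(\kappa(r+b)+1),\quad V(\tau,a)=\mu+\inf_{b\ge0}\sqrt{\tau^{-2}(a-b)_+^2+p(b)}.
\]
For $\tau>0$ the function $V$ is positive, locally Lipschitz and of linear growth in $a$. Let $\bar a$ solve $-\bar a'=V(\tau,\bar a)$ on $(0,1]$ with $\bar a(1)=a_0$. By \eqref{eq:speed}, \eqref{eq:U} and comparison, $a\le\bar a$. The function $\bar a$ is strictly decreasing and depends only on $r,\kappa,M,\psi$. It remains to prove that it is bounded. Suppose instead that $\bar a(\tau)\to\infty$ as $\tau\downarrow0$.

\emph{Step 2: escape takes time.} For $b\ge a_0$, let $\theta_b$ be the time at which $\bar a=b$. While $\bar a\le2b$ we have $V\le(1+\mu)\sqrt{p(2b)}$. Hence
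\[
\theta_b\ge\theta_b-\theta_{2b}\ge\frac b{(1+\mu)\sqrt{p(2b)}}.
\]
The function $\tau^2/\bar a(\tau)$ is increasing and tends to $0$ at $0$. With $\varepsilon=\frac14(1+\mu)^{-2}$, there is therefore a unique $\tau_b\le\theta_b$ such that
\begin{equation}\label{eq:taub}
\frac{\tau_b^2}{\bar a(\tau_b)}=\frac{\varepsilon b}{p(2b)}.
\end{equation}

\emph{Step 3: a monotone quantity.} Let $K=\mu+\sqrt{p(0)}$ and $P(\tau)=\tau\bar a(\tau)+K\tau^2$. Then $P'=\bar a-\tau V+2K\tau$. Taking $b=0$ in the definition of $V$ shows that $P'\ge0$.

Let $b\ge b_0:=\max(a_0,K)$ and $\tau\le\tau_b$. Then $\bar a\ge b$, and $\tau^2p(b)\le\bar ab/4$ by \eqref{eq:taub}. It follows that
\[
P'(\tau)\ge\bar a-\sqrt{(\bar a-b)^2+\bar ab/4}\ge b/2 .
\]
Thus the set $\{b\ge b_0:\tau\le\tau_b\}$ is contained in $[0,2P'(\tau)]$, and so
\[
P'(\tau)\ge\frac12\int_{b_0}^\infty\mathbf 1_{\{\tau\le\tau_b\}}\,db .
\]
Multiply by $P^{-1/3}$ and integrate over $(0,1]$. On $(0,\tau_b]$ we have $P\le P(\tau_b)\le2\tau_b\bar a(\tau_b)$. Using \eqref{eq:taub} again, we obtain
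\[
\frac32P(1)^{2/3}\ge\frac12\int_{b_0}^\infty\frac{\tau_b\,db}{(2\tau_b\bar a(\tau_b))^{1/3}}
=\frac12\int_{b_0}^\infty\Big(\frac{\varepsilon b}{2p(2b)}\Big)^{1/3}db .
\]
The last integral diverges by \eqref{eq:test} and an affine change of variables. This contradiction completes the proof.
\end{proof}

Far faster growth is admissible if the constants may depend on the resolution.

\begin{theorem}[Regularity at a fixed resolution]\label{thm:fin}
Let Assumption~\ref{as} hold with $\dim E<\infty$ and $\log\psi(r)=O(r^2)$. Then $\T$ is a homeomorphism of $E$ and is bi-Lipschitz on bounded sets.
\end{theorem}
\begin{proof}
Take any backward solution from $t=1$. It exists on $(0,1]$, as shown above. Put $x(\tau)=z_t/(1-t)$ and
\[
W(\tau,x)=-\tau^2\log\int e^{-|x-x'|_C^2/(2\tau^2)}\pi(dx')\ge0 .
\]
With the gradient taken for $|\cdot|_C$, the flow reads
\[
\frac{dx}{d\tau}=\frac{x-\E[X\mid X+\tau\Xi=x]}\tau=\frac{\nabla W}\tau .
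\]
Now $e^{-W}$ is the $L^{1/\tau^2}(\pi)$ mean of $e^{-|x-\cdot|_C^2/2}$, so $\partial_\tau W\ge0$. Differentiating $W$ along the trajectory gives $\int_0^1\tau|dx/d\tau|_C^2\,d\tau\le W(1,x(1))$. Cauchy--Schwarz on $[\tau,\delta]$, with $\delta$ arbitrarily small, then gives $|x(\tau)|_C^2=o(\log(1/\tau))$. By Lemma~\ref{lem:size},
\[
|m_t(y_t)|\le3M_t+\sqrt{3\psi(\kappa\|y_t\|+1)}=O(t^{-1/2}),
\]
so the trajectory reaches $t=0$. Hence $\Sf_1$ is a continuous bijection, and it is a homeomorphism by invariance of domain. Compactness and Theorem~\ref{thm:ball} finish the proof.
\end{proof}

In infinite dimension, Gaussian measures with different scalings are mutually singular. A misfit can therefore read the current noise level from the high modes and act like a time-dependent potential. We use this to show that \eqref{eq:test} cannot be weakened.

\begin{theorem}[Necessity of the integral test]\label{thm:nec}
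Let $\dim E=\infty$ and $C=A$. Let $\psi\ge3$ be any nondecreasing function for which \eqref{eq:test} fails. There is a function $\Phi$, Lipschitz on bounded subsets of $E$ and satisfying $0\le\Phi(x)\le\psi(\|x\|)$, such that the following hold for $R=-\Phi$.
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item For some $\xi_*\in H$, $\|\T(\xi)\|\to\infty$ as $\xi\to\xi_*$ in $\mathcal D$. In particular, no map equal to $\T$ almost everywhere is bounded near $\xi_*$.
\item Each Galerkin transport $\T_N$ is a homeomorphism of $E_N$, but the Lipschitz constants of $\T_N$ on one fixed bounded segment tend to infinity.
\end{enumerate}
\end{theorem}
\begin{proof}
Replacing $\psi(r)$ by $\psi(r/\|\hat e_1\|_{E^*})$, it suffices to obtain $\Phi(x)\le\psi(|x_1|)$.

\emph{Step 1: a regular minorant of $\psi$.} For $z\ge0$ put
\[
q_0(z)=\Big(\frac z{\psi(z)}\Big)^{1/3},\qquad q(z)=(1+z)^{-2}+2\int_{z/2}^\infty q_0(\zeta)\,\frac{d\zeta}\zeta .
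\]
The function $q$ is finite and strictly decreasing, and it is integrable by Fubini's theorem. Since $q_0\ge2^{-1/3}q_0(z)$ on $[z/2,z]$, we have $q\ge q_0$. Hence $\tilde\psi(z)=z_+/q(z_+)^3$ is locally Lipschitz on $\R$ and satisfies
\[
0\le\tilde\psi(z)\le\min\{\psi(|z|),(1+|z|)^7\}.
\]
For small $\sigma>0$, let $b(\sigma)=q^{-1}(\sigma)$. This function is decreasing, locally Lipschitz and integrable near $0$, and
\begin{equation}\label{eq:big}
\tilde\psi(z)\ge z/\sigma^3\qquad\text{for }z\ge b(\sigma).
\end{equation}
Define
\[
a(\sigma)=\frac1\sigma\Big(\frac12+6\int_0^\sigma b\Big),\qquad\text{so that}\qquad-a'=\frac{a-6b}\sigma .
\]
Since $\sigma b(\sigma)\to0$, we can fix $\sigma_0\le1/3$ such that $b\ge1$ and $4b\le a\le1/\sigma$ on $(0,\sigma_0]$.

\emph{Step 2: the misfit.} Let $z_*=2a-3b$ on $(0,\sigma_0]$. Extend it as a constant for $\sigma\ge\sigma_0$, and put $z_*(0)=\infty$. Set
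\[
F(z,\sigma)=\tilde\psi(z)\min\{1,(z_*(\sigma)-z)_+\}.
\]
Thus $F=\tilde\psi$ for $z\le z_*-1$ and $F=0$ for $z\ge z_*$. Since $z_*(\sigma)\to\infty$ as $\sigma\downarrow0$, $F$ is bounded and Lipschitz on each strip $[-j,j]\times[0,\infty)$.

Let $\varsigma_n(x)=(n^{-1}\sum_{k=2}^{n+1}x_k^2)^{1/2}$. This is a continuous seminorm, and $\E_\gamma|\varsigma_n-1|\to0$. For each $j\in\mathbb Z$ we can therefore choose $n_j$ such that
\begin{equation}\label{eq:detect}
\tfrac12e^{-F(z,\sigma)}\le\E_\gamma\,e^{-F(z,\sigma\varsigma_{n_j}(g))}\le2e^{-F(z,\sigma)}\qquad(|z-j|\le1,\ 0\le\sigma\le1).
\end{equation}
Define
\[
e^{-\Phi(x)}=\sum_{j\in\mathbb Z}(1-|x_1-j|)_+\,e^{-F(x_1,\varsigma_{n_j}(x))}.
\]
Then $0\le\Phi(x)\le\tilde\psi(x_1)$, and $\Phi$ is Lipschitz on bounded sets.

\emph{Step 3: an escaping trajectory.} The function $\Phi$ is even in each $x_k$ with $k\ge2$, so the line $\R e_1$ is invariant under \eqref{eq:ode}. Since $C=A$, both $\alpha_t$ and $\beta_t$ are scalars. Use $\sigma=\beta_t$ as time and write $\alpha_ty_t=\zeta e_1$. Then \eqref{eq:ode} becomes
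\begin{equation}\label{eq:line}
-\frac{d\zeta}{d\sigma}=\frac{\sigma\zeta}{1-\sigma^2}+\frac{\bar z-\zeta}\sigma .
\end{equation}
Here $\bar z$ is the mean of $z=\zeta+\sigma g_1$ under $\nu_{t,y_t}$. By \eqref{eq:detect}, the law of $z$ is proportional to a weight that lies within a factor $2$ of $\exp(-F(z,\sigma)-(z-\zeta)^2/(2\sigma^2))$.

Take $\sigma\le\sigma_0$ and $\zeta=a(\sigma)$. The interval $[z_*,z_*+1]$ has weight at least $\frac12e^{-(a-2b)^2/(2\sigma^2)}$. For $z\le z_*-1$ we have
\[
2\sigma^2F(z,\sigma)+(z-a)^2\ge(a-b)^2+(z-b)^2 .
\]
For $z\le b$ this follows by expanding the square. For $z\ge b$, \eqref{eq:big} gives $2\sigma^2F\ge2az$, so the left side is at least $a^2+z^2$. Since $(a-b)^2-(a-2b)^2\ge1$ and $a\le1/\sigma$, we get
\[
\E(z_*-1-z)_+\le4e^{-1/(2\sigma^2)}\int_\R(2a+|z-b|)e^{-(z-b)^2/(2\sigma^2)}dz\le32e^{-1/(2\sigma^2)}\le1 .
\]
Hence $\bar z\ge z_*-2\ge2a-5b$. At $\zeta=a$, the right side of \eqref{eq:line} is thus at least $(a-5b)/\sigma$, which exceeds $-a'$. A solution with $\zeta(\sigma_0)>a(\sigma_0)$ therefore stays above $a$ as $\sigma$ decreases, and it tends to $+\infty$. Continue this solution forward to $t=1$, which is possible by \eqref{eq:U} with $b=0$, and call its endpoint $\xi_*$.

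\emph{Step 4: conclusion.} Suppose that $\xi_n\to\xi_*$ and that $\T(\xi_n)$ is bounded. By Step~1 of the proof of Theorem~\ref{thm:ball}, the corresponding trajectories stay in one ball. Each $m_t:E\to H$ is continuous, by dominated convergence in \eqref{eq:nu}. On balls, $m_t$ is also bounded and Lipschitz along $H$, uniformly in $t$. Gr\"onwall's inequality, applied to the displacements, shows that these trajectories converge to the escaping one on each interval $[\delta,1]$. The escaping trajectory would then be bounded, which is false. This proves (i), since every nonempty open set has positive $\rho$-measure.

Each $\T_N$ is a homeomorphism by Theorem~\ref{thm:fin}, because $\tilde\psi$ grows polynomially. Trajectories on $\R e_1$ cannot cross, so for every $\lambda\ge0$ the point $\Sf_1(\lambda e_1)$ lies between $\Sf_1(0)$ and $\xi_*$. For bounded $x_1$, the function $\Phi$ depends on finitely many coordinates. Hence, by dominated convergence, the Galerkin fields converge pointwise to $m_t$ on $\R e_1$. They obey the same local bounds, so $\T_N^{-1}(\lambda e_1)\to\Sf_1(\lambda e_1)$ for each $\lambda$. Let $I$ be the segment from $\Sf_1(0)-e_1$ to $\xi_*+e_1$, and let $|I|$ be its length in $H$. Then $\liminf_N\operatorname{Lip}(\T_N|_I)\ge\lambda/|I|$ for every $\lambda$, which proves (ii).
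\end{proof}

The measure in Theorem~\ref{thm:nec} is the posterior for a single observation $y_{\rm obs}=0$ with unit Gaussian noise and forward map $\Go=\sqrt{2(1+\Phi)}$. Together, Theorems~\ref{thm:main} and~\ref{thm:nec} show that, for forward maps that are Lipschitz on bounded sets, the growth bound $O(r^2\log^\theta r)$ guarantees resolution-robust regularity if and only if $\theta\le3/2$.

\section{Examples}\label{sec:ex}
We test the size of the constants on one-dimensional problems in Section~\ref{sub:one}. In Section~\ref{sub:pde} we verify the hypotheses for the four PDE models of \cite{cww}. Here $C=A$ and $R_0=0$, and $c$ may depend on the model.

\subsection{One-dimensional inverse problems}\label{sub:one}
Let $\gamma=\rho=\mathcal N(0,1)$, with density $\varphi$, and let $y_{\rm obs}=0$. The map $\T$ is increasing, so $\T'=\varphi/(p\circ\T)$, where $p$ is the posterior density.

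\emph{Small noise.} In any dimension, a bounded Lipschitz forward map gives $\psi,L=O(\sigma_\eta^{-2})$. Theorem~\ref{thm:main} then yields the global bound $\log\operatorname{Lip}\T=O(\sigma_\eta^{-2}\log^2\sigma_\eta^{-1})$ as $\sigma_\eta\to0$. The estimates of \cite{bp,meng} give $O(\sigma_\eta^{-4})$. For $\Go(x)=(1-x^2)_+^3$ we have $\T(0)=0$ and
\[
\T'(0)\ge\gamma(|x|>1)\,e^{1/(2\sigma_\eta^2)}.
\]
So our exponent is sharp up to logarithms. The example also shows that no bound polynomial in $M_1$ and $M_2$ can hold for the transport \eqref{eq:w}.

\emph{Bounded sets are necessary.} Take $\sigma_\eta=1$ and the $4$-Lipschitz map $\Go(x)=\sum_{j\ge2}(2^j-4|x-2^j|)_+$. At $x=2^j$ we have $p(x)=ce^{-x^2}$. Since $\Go$ vanishes on $[5x/4,3x/2]$, we also have $\pi([x,\infty))\ge ce^{-(5x/4+1)^2/2}$. Thus $\pi([x,\infty))/p(x)\ge e^{x^2/5}$ for large $j$. Lipschitz images of a standard Gaussian satisfy Cheeger's inequality, so no globally Lipschitz map transports $\rho$ to $\pi$.

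\subsection{PDE inverse problems}\label{sub:pde}
The prior is $\mathcal N(0,(-\Delta+9I)^{-2})$ on the unit square or the two-dimensional torus. We take for $E$ the continuous functions, with a multiple of the supremum norm. The data are finitely many noisy point values of the solution $u$. Let $r\ge2$, and note that we may take $L=\ell$. If $\psi(r)=O(r^2)$, then \eqref{eq:U} with $b=a$ and Gr\"onwall's inequality give $r'=O(r)$ in Theorem~\ref{thm:main}.

\begin{enumerate}[leftmargin=*,label=(\arabic*)]
\item \underline{Navier--Stokes.} The unknown is the initial vorticity, and the viscosity is $\nu_0>0$. Let $u,u'$ be vorticities with data in $B_r$, let $\mathbf b,\mathbf b'$ be their velocities, and write $\delta$ for differences. The maximum principle gives $\|u\|_\infty\le cr$. Hence $\psi(r)=O(r^2)$ and $\|\mathbf b\|_\infty+\|\nabla\mathbf b\|_4\le cr$. The energy identity and the inequality $\|\delta\mathbf b\|_{8/3}^2\le c\|\delta\mathbf b\|_2^{3/2}\|\nabla\delta\mathbf b\|_2^{1/2}$ give, in physical time $s$,
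\[
\tfrac d{ds}\|\delta\mathbf b\|_2^2+\nu_0\|\nabla\delta\mathbf b\|_2^2\le cr^{4/3}\|\delta\mathbf b\|_2^2 .
\]
Testing $(\partial_s+\mathbf b\cdot\nabla-\nu_0\Delta)\delta u=-\nabla\cdot(u'\delta\mathbf b)$ with $(\delta u)^3$ gives
\[
\tfrac d{ds}\|\delta u\|_4^2\le cr^2\|\delta\mathbf b\|_4^2\le cr^2\|\nabla\delta\mathbf b\|_2^2 .
\]
So $\|\delta u\|_4\le e^{cr^{4/3}}\|\delta u(0)\|_\infty$ up to the observation time. Duhamel's formula upgrades this to the supremum norm, because $\|\nabla e^{\nu_0s\Delta}\|_{L^4\to L^\infty}\le cs^{-3/4}$ and $\|\mathbf b\,\delta u+u'\delta\mathbf b\|_4\le cr\|\delta u\|_4$. Thus $\log\ell(r)=O(r^{4/3})$, and Theorem~\ref{thm:main} applies in full. The map $\T$ is a homeomorphism of $E$, and its Lipschitz constant on $B_r$ in the $C$-geometry is at most $\exp(cr^{10/3})$ at every resolution.

\item \underline{Advection.} The forward map is a translation, so $\psi(r)=O(r^2)$ and $\ell(r)=O(r)$. Theorem~\ref{thm:main} applies in full.

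\item \underline{Reaction--diffusion.} For the Allen--Cahn equation observed at time $T$, comparison gives $\|u(T)\|_\infty\le(1-e^{-2T})^{-1/2}$ and $\|\delta u(T)\|_\infty\le e^T\|\delta u(0)\|_\infty$. Both $\psi$ and $\ell$ are bounded, so $\T$ is globally bi-Lipschitz in the $C$-geometry.

\item \underline{Darcy flow.} Here $-\nabla\cdot(e^x\nabla u)=f$ with Dirichlet conditions and a bounded positive $f$. Constants belong to $H$, and $\Go(x-\lambda)=e^\lambda\Go(x)$. The posterior thus decays doubly exponentially in one direction, and \eqref{eq:gt} fails for every Gaussian reference.

To verify our hypotheses we follow Meyers \cite{meyers}. The Dirichlet operator $\nabla\Delta^{-1}\nabla\cdot$ has norm $1$ on $L^2$, and it is bounded on $L^4$ by reflection. By interpolation its norm on $L^p$ is at most $1+c(p-2)$ for $2\le p\le4$. If $\|x\|_\infty\le r$, then $0\le1-e^{x-r}\le1-e^{-2r}$. Take $p-2$ to be a small multiple of $e^{-2r}$. A Neumann series shows that the solution of $-\nabla\cdot(e^x\nabla u)=\nabla\cdot F$ satisfies $\|\nabla u\|_p\le e^{cr}\|F\|_p$, and Morrey's inequality gives $\|u\|_\infty\le c(p-2)^{-1}\|\nabla u\|_p$. Apply this to $u$, and then to $u-u'$ with $F=(e^x-e^{x'})\nabla u'$. We obtain $\psi(r),\ell(r)\le e^{cr}$.

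By Theorem~\ref{thm:ball}, $\T$ is a homeomorphism from an open set of full measure onto $E$. It is bi-Lipschitz on the preimage of every ball, uniformly in the resolution. By Theorem~\ref{thm:fin}, every Galerkin transport is defined everywhere.
\end{enumerate}

\section{Conclusion}\label{sec:con}
The global derivative bounds of the Gaussian-tail assumption can be replaced by local ones together with a single condition on the size of the misfit. That condition is the divergence of $\int^\infty(r/\psi(r))^{1/3}dr$, and no weaker growth bound suffices in infinite dimension.

Our results concern the exact transport and say nothing about training error. The test is sharp over the class of misfits with a given growth bound, but a particular model may behave better than its growth suggests. For Darcy flow in the continuum, we have not determined whether the closed null set $E\setminus\mathcal D$ is empty.

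\end{document}
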